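\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\sto}{\mathrel{*\!\!\to}}
\newcommand{\sfrom}{\mathrel{\leftarrow\!\!*}}
\newcommand{\cc}{\mathrel{\circ\!\!-\!\!\circ}}
\title{Belief Networks That Reproduce the Joint Distribution\\ under Causal Insufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}

A belief network does two jobs. It records conditional independencies, and it stores a joint probability distribution. If every relevant variable is measured, the first job takes care of the second, because dags with the same d-separations represent the same distributions \cite{VP}. With hidden variables this is no longer so. A network may have exactly the right independencies and be unable to produce the observed distribution, whatever its probability tables.

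K{\l}opotek \cite{Klo} asked whether the bidirected edges found by the CI algorithm \cite{SGS} indicate all the hidden variables that a belief network needs. His CI-to-BN algorithm directs the undecided edges and reads each bidirected edge as one hidden cause. His theorem, proved in outline, says that this can always be done and that it preserves all dependencies and independencies. Full proofs, in the language of ancestral graphs \cite{RS}, are due to Ali et al.\ \cite{Ali} and Zhang \cite{Z}. Later work lists all the equivalent ancestral graphs \cite{WDZ} and restricts them by expert knowledge \cite{VPe,NP}. All these results are about independencies.

Less is known about distributions. Hidden causes of pairs cannot imitate one cause of three variables \cite{Fritz,SA,E16}. Evans \cite{E23} showed that a network is free of inequality constraints only if it generates the same distributions as a dag without hidden nodes. The closest work is that of Ansanelli, Wolfe and Spekkens \cite{AWS}. They order networks by inclusion of the generated distributions, give general rules for comparing them, and determine this order completely for three observed variables and partly for four.

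This paper carries K{\l}opotek's theorem from independencies over to distributions, for any number of variables. We add a greedy step to CI-to-BN and place hidden variables on cliques. The networks obtained keep all dependencies and independencies, and up to equality of the generated distributions they are exactly the maximal networks that do so. We show that a single one reproduces every distribution of the equivalence class if and only if the input avoids a three-node configuration, which we call a fork. We also determine the hidden variables this takes. They may be exponentially many, and we say exactly when one for each bidirected edge is enough.

\section{The Output of Causal Inference}

We first fix the notation and state the published results that we use.

A \emph{network} $N$ is a dag on a set $V$ of observed nodes and some hidden nodes. Each variable has finitely many values, with no bound on their number. (Infinite hidden variables would add nothing \cite{RGW}.) The distributions that $N$ \emph{generates} are the marginals on $V$ of those that factorize according to $N$. They form the set $\Pm(N)$. We say that $N'$ \emph{dominates} $N$ if $\Pm(N)\subseteq\Pm(N')$.

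Hidden nodes are taken to be parentless. Any network can be put in this form without changing $\Pm(N)$, the d-separations and ancestor relations on $V$, or the number of hidden nodes \cite{E16}. Each observed variable is then a function of its observed parents and its \emph{sources}, which are its hidden parents and a private noise. All sources are independent. Plainly $N'$ dominates $N$ if it has all the edges of $N$ within $V$, and any two or more nodes with a common hidden parent in $N$ have one in $N'$.

Write $u\bi v$ if $u$ and $v$ have a common hidden parent. This may hold together with $u\to v$. The symbol $\sto$ stands for either kind of edge. An \emph{inducing path} (an including path in \cite{Klo}) is a single edge or a path
$x\sto q_1\bi\cdots\bi q_k\sfrom y$
on which every $q_i$ is an ancestor of $x$ or $y$. A walk of this form with $x\ne y$ contains an inducing path with at least the same arrowheads at its ends. Nodes joined by an inducing path are \emph{adjacent}. The \emph{maximal ancestral graph} (MAG) of $N$ joins adjacent nodes by $u\to v$ if $u$ is an ancestor of $v$, and by $u\bi v$ if neither is an ancestor of the other.

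Networks are \emph{equivalent} if they have the same d-separations within $V$. Fix an equivalence class $\C$. A distribution is \emph{faithful} if its conditional independencies are exactly these d-separations. A member of $\C$ is \emph{universal} if it dominates all members.

The graph $\pi$ joins the adjacent pairs. The edge between $u$ and $v$ has an arrowhead at $v$ when $v$ is an ancestor of $u$ in no member of $\C$. According to its number of arrowheads, we write the edge as $u\bi v$, as $u\to v$, or as a \emph{circle edge} $u\cc v$. So $\pi$ is the complete partial ancestral graph after steps A and B of CI-to-BN. The fast version of CI finds all these arrowheads from the independencies \cite{Ali,Z}.

Let $B$ be the graph of bidirected edges of $\pi$. A \emph{spouse} is always a neighbour in $B$. A \emph{district} is a connected component of $B$. No node is an ancestor of its spouse in any member of $\C$.

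\begin{itemize}
\item[(K1)] \cite{VP,SGS,RS} Nonadjacent nodes $x,y$ are d-separated by the set of their other observed ancestors. Adjacent nodes are d-separated by no subset of $V$. A network has the same separations as its MAG, and every MAG is the MAG of a network.

\item[(K2)] \cite{Ali,Z} The ends of a circle edge have the same parents and the same spouses in $\pi$. The circle edges form a chordal graph. Directing them without cycles and without unshielded colliders turns $\pi$ into a MAG of $\C$, and every MAG of $\C$ whose bidirected part is $B$ arises in this way.
\end{itemize}

We call the directed part $D$ of such a MAG an \emph{orientation}. If $u$ is an ancestor of an adjacent node $v$ in $D$, then $u\to v$ is in $D$. Each component of circle edges can be directed separately, and by chordality any given node can be left without parents in its component. A circle edge either lies inside a district or joins two nodes without spouses.

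\begin{itemize}
\item[(K3)] \cite[Prop.~2]{ZS} The directed edges of any MAG of $\C$ are contained in some orientation.

\item[(K4)] \cite{Chi}, \cite[Thm.~2 and its proof]{ZS} An edge $u\to v$ is \emph{covered} if the parents of $v$ are $u$ and the parents of $u$. Reversing a covered edge of a dag does not change the distributions that factorize. An orientation $D$ can be turned into any other $D'$ by successive reversals of covered edges, using only edges on which $D$ and $D'$ differ.

\item[(K5)] \cite[Thm.~3]{Tian} Let $u\bi b$ be an edge of a MAG. Suppose that every parent of $u$ is a parent of $b$, and that every $y\ne b$ with $y\bi u$ has $y\to b$ or $y\bi b$. Suppose also that there is no path $w\sto q_1\bi\cdots\bi q_k\bi u$, $k\ge1$, with all $q_i\to b$ and $w$ nonadjacent to $b$. Then replacing $u\bi b$ by $u\to b$ gives an equivalent MAG.

\item[(K6)] \cite{Meek} If each variable of a dag has at least two values, the strictly positive distributions faithful to the dag are dense among those that factorize.
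\end{itemize}

Following Zhang \cite{Zj}, call an edge $a\to c$ of $\pi$ \emph{visible} if $\pi$ has a walk $w\sto q_1\bi\cdots\bi q_k=a$, $k\ge 1$, such that all $q_i\to c$ are in $\pi$ and $w$ is not adjacent to $c$.

\section{From CI Output to Maximal Belief Networks}

Let $D$ be an orientation and let $\Gamma\supseteq B$ be a graph of adjacent pairs. We write $[D,\Gamma]$ for the network with the edges $D$ and one hidden parent for each maximal clique of $\Gamma$ of size at least two. Call $\Gamma$ \emph{admissible} for $D$ if $[D,\Gamma]$ has no inducing path between nodes that are nonadjacent in $\pi$. Call $\Gamma$ \emph{internal} if each of its edges lies inside a district.

\medskip\noindent
{\bf CI-to-Maximal-BN Algorithm}\\
Input: the graph $\pi$\\
Output: a belief network with hidden nodes
\begin{itemize}
\item[A)] Choose an orientation $D$ and put $\Gamma:=B$.
\item[B)] Go through the edges of $D$ that lie inside districts, in any order. Add each one to $\Gamma$, as an unordered pair, if $\Gamma$ remains admissible for $D$. The edge also stays in $D$.
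\item[C)] Return $[D,\Gamma]$.
\item[End] of CI-to-Maximal-BN
\end{itemize}

Steps A and B take polynomial time, since inducing paths are found by graph search. Step C takes polynomial time per hidden node \cite{Tsu}. Admissibility passes to subgraphs that contain $B$. The possible outputs are therefore exactly the networks $[D,\Gamma]$ in which $\Gamma$ is maximal among the internal graphs admissible for $D$.

The \emph{pattern} of an output is the set of ordered pairs $(u,v)$ inside a district with $u\to v\in D$ or $uv\in\Gamma$.

Say that $c$ is \emph{loose at} $a$ if the two nodes lie in one district and $\pi$ contains either $a\cc c$ or an edge $a\to c$ that is not visible. A \emph{fork} consists of a node $a$ and two nodes loose at $a$ that are nonadjacent or are joined by a visible edge. Forks can be found in polynomial time. Distances below are in total variation.

\begin{theorem}
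\begin{itemize}
\item[(i)] Every output belongs to $\C$, so it keeps all dependencies and independencies.
\item[(ii)] Every member of $\C$ is dominated by some output.
\item[(iii)] Outputs with the same pattern generate the same distributions. If outputs $Q,Q'$ have different patterns, then $Q$ generates a strictly positive, faithful distribution of binary variables at distance more than $1/20$ from $\Pm(Q')$. Hence the maximal sets among the $\Pm(N)$, $N\in\C$, correspond one to one to the patterns.
\item[(iv)] If $N\in\C$ dominates an output $Q$, then for each district $N$ has at least as many hidden nodes with two or more children in that district as $Q$ has.
\item[(v)] If $\pi$ has no fork, every output is universal. If $\pi$ has a fork, no network is universal: for each $N\in\C$, another member generates a strictly positive, faithful distribution of binary variables at distance more than $1/20$ from $\Pm(N)$.
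\end{itemize}
\end{theorem}

Part (i) corresponds to the theorem of \cite{Klo}. For distributions, the question of that paper has the following answer.

\begin{corollary}
The network of CI-to-BN, consisting of an orientation and one hidden node for each edge of $B$, is universal if and only if the following holds. Whenever $a\bi b\bi c$ is in $\pi$ and $a,c$ are adjacent, they are joined by a visible directed edge.
\end{corollary}

For an example of a fork, let $\pi$ have the circle edges $c\cc a\cc c'$, together with $x\to v$ and $b\bi v$ for $v=a,c,c'$. There are two patterns. Both can be realized with $c\leftarrow a\to c'$. One has hidden causes of $\{a,b,c\}$ and $\{b,c'\}$, the other of $\{a,b,c'\}$ and $\{b,c\}$. Disjoint copies of this graph give $2^t$ patterns on $5t$ nodes.

For an example without forks, let $\pi$ be the bidirected complete multipartite graph with $t\ge2$ parts of size three. CI-to-BN uses $O(t^2)$ hidden nodes. By (iv) and (v), the least number in a universal network is exactly $3^t$.

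We now prove the Theorem, taking its parts in order, and then the Corollary.

\subsection*{Keeping the independencies}

If $\Gamma$ is admissible for $D$, then $[D,\Gamma]$ has the same adjacencies and ancestor relations as $[D,B]$, and so the same MAG. By (K1) and (K2) it belongs to $\C$. This proves (i).

We need a local form of admissibility. Call $\Gamma$ \emph{closed} for $D$ if, whenever $a\to c\in D$ and $ac\in\Gamma$,
\begin{itemize}
\item every parent of $a$ in $D$ is a parent of $c$, and
\item every $\Gamma$-neighbour of $a$ other than $c$ is a $\Gamma$-neighbour of $c$.
\end{itemize}
For $N\in\C$, let $\Gamma(N)$ consist of the pairs joined by an inducing path with arrowheads at both ends. Let $\bar N$ have the directed edges of the MAG of $N$, and a hidden parent for each maximal clique of $\Gamma(N)$ of size at least two.

\begin{lemma}\label{closure}
\begin{itemize}
\item[(a)] $\bar N$ belongs to $\C$ and dominates $N$, and $\Gamma(\bar N)=\Gamma(N)\supseteq B$. If $u,v$ are adjacent and $v$ is not an ancestor of $u$ in $N$, then $\bar N$ has $u\to v$ or $u\bi v$.
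\item[(b)] If $\Gamma$ is admissible for $D$, then $\Gamma([D,\Gamma])$ contains $\Gamma$ and is admissible and closed for $D$. The graph $\Gamma$ of every output is closed.
\item[(c)] A graph that is closed for $D$ is admissible for $D$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If an inducing path between $u$ and $v$ has a tail at $v$, then by acyclicity $v$ is an ancestor of $u$. This gives the last assertion and $B\subseteq\Gamma(N)$. Every edge of $N$ is an edge of $\bar N$, so $\bar N$ dominates $N$. The two networks have the same ancestor relation.

Take an inducing path of $\bar N$, and replace each edge by an inducing path of $N$ with at least the same arrowheads. The result is an inducing walk of $N$. So $\bar N$ has no new adjacencies, and $\Gamma(\bar N)=\Gamma(N)$.

(b) For $N=[D,\Gamma]$ we have $\bar N=[D,\Gamma(N)]$, so $\Gamma(N)$ is admissible by (a). Let $a\to c\in D$ and $ac\in\Gamma(N)$. Then $t\to a\bi c$ and $t\bi a\bi c$ are inducing paths of $\bar N$. The first gives $t\to c\in D$ and the second gives $tc\in\Gamma(N)$. So $\Gamma(N)$ is closed.

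An inducing path with arrowheads at both ends consists of bidirected edges. Hence $\Gamma(N)$ is internal if $\Gamma$ is. For an output, maximality then gives $\Gamma(N)=\Gamma$.

(c) Suppose $[D,\Gamma]$ has an inducing path between nonadjacent nodes. Take a shortest one, and among those one with the fewest bidirected edges. It is not a path of $[D,B]$, so it uses some $a\bi c$ with $a\to c\in D$. If $a$ is an end of the path, we could use $a\to c$ instead. Otherwise the path contains $t\sto a\bi c$, and closedness shortens this to $t\sto c$. Both cases contradict the choice.
\end{proof}

\begin{lemma}\label{mix}
Let $N\in\C$, let $D$ be an orientation, and let $\Gamma\supseteq B$ consist of bidirected edges of $N$. Suppose that for each $u\to v\in D$ with $v$ on an edge of $\Gamma$, the network $N$ has $u\to v$ or $u\bi v$. Then $\Gamma$ is admissible for $D$.
\end{lemma}

\begin{proof}
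Consider an inducing path of $[D,\Gamma]$ between nonadjacent $x,y$. By acyclicity it is not of the form $x\to q\leftarrow y$, so each inner node lies on an edge of $\Gamma$. The same sequence of nodes is thus a path of $N$ on which every inner node is a collider. These colliders lie in the set $Z$ of the other ancestors of $x,y$ in $D$. So $Z$ d-connects $x$ and $y$ in $N$. By (K1), $Z$ d-separates them in the equivalent network $[D,B]$, a contradiction.
\end{proof}

\subsection*{Reproducing the distribution}

The next lemma removes all confounding between districts. Its resampling step follows the idea of the face-splitting rules in \cite{E16,AWS}.

\begin{lemma}\label{split}
Let $\Gamma$ be closed for $D$, and let $\Gamma^\circ$ consist of its edges inside districts. Then $[D,\Gamma^\circ]$ dominates $[D,\Gamma]$.
\end{lemma}

\begin{proof}
We use induction on the number of edges in $\Gamma\setminus\Gamma^\circ$. Say that a node $c$ \emph{watches} a district $\Delta\not\ni c$ if $a\to c\in D$ and $ac\in\Gamma$ for some $a\in\Delta$. Every edge of $\Gamma\setminus\Gamma^\circ$ has this form.

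In this situation let $b$ be a spouse of $a$. Closedness gives $bc\in\Gamma$. This edge is not in $B$. It is not $c\to b$ either, for then $a$ would be an ancestor of $b$. So $b\to c\in D$. Continuing through $\Delta$, we find that every node of $\Delta$ is a parent and a $\Gamma$-neighbour of $c$. By closedness, every parent of a node of $\Delta$ is also a parent of $c$.

Take the first node in a topological order of $D$ that watches some district, and let $\Delta$ be that district. The nodes of $\Delta$ come earlier, so they watch nothing. Hence all $\Gamma$-edges leaving $\Delta$ end in the set $O$ of its watchers. By closedness $O$ is a clique of $\Gamma$. Delete the edges between $\Delta$ and $O$ to obtain $\Gamma^-$. No edge of $\Gamma^-$ leaves $\Delta$, so $\Gamma^-$ is still closed. It remains to show that $[D,\Gamma^-]$ dominates $[D,\Gamma]$.

Take a system of equations for $[D,\Gamma]$. Let $\Lambda$ collect the sources of the nodes in $\Delta$. Only $\Delta\cup O$ uses them. For each configuration $z$ of $\Delta$ and its parents, let $A_z$ be the event that $\Lambda$ satisfies the equations of $\Delta$ at $z$. Introduce a new independent source $R=(R_z)_z$, where $R_z$ has the law of $\Lambda$ given $A_z$. If $A_z$ has probability zero, $R_z$ is arbitrary. Each node of $O$ reads the actual $z$ from its parents, and we let it use $R_z$ in place of $\Lambda$. The new system is one for $[D,\Gamma^-]$.

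In either system, the outcome is $x$ exactly when all equations hold at $x$. Fix the sources other than $\Lambda$ and $R$, and let $z$ be the restriction of $x$. In both systems the equations of $\Delta\cup O$ hold at $x$ with probability
\[
\Pr(A_z)\,\Pr(\text{the original equations of $O$ hold at $x$}\mid A_z).
\]
The remaining equations involve neither $\Lambda$ nor $R$. So the two distributions agree.
\end{proof}

To prove (ii), let $N\in\C$. By (K3), some orientation $D$ contains the directed edges of $\bar N$. If $u\to v\in D$, then $v$ is not an ancestor of $u$ in $N$, so $\bar N$ has $u\to v$ or $u\bi v$. By Lemma~\ref{mix}, applied to $\bar N$, the graph $\Gamma(N)$ is admissible for $D$.

Put $\Gamma_1=\Gamma([D,\Gamma(N)])$, which is admissible and closed by Lemma~\ref{closure}. Extend $\Gamma_1^\circ$ to a maximal internal admissible graph $\Gamma$. In the sequence
\[
N,\quad \bar N,\quad [D,\Gamma(N)],\quad [D,\Gamma_1],\quad [D,\Gamma_1^\circ],\quad [D,\Gamma]
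\]
each network dominates the one before it, and the last is an output. This proves (ii). We note for later use:
\begin{equation}\label{keep}
\text{every bidirected edge of $N$ inside a district belongs to this $\Gamma$.}
\end{equation}

\subsection*{Telling the outputs apart}

\begin{lemma}\label{pattern}
Let $Q=[D,\Gamma]$ and $Q'=[D',\Gamma']$ be outputs. If the pattern of $Q$ is contained in that of $Q'$, then the patterns are equal and $\Pm(Q)=\Pm(Q')$.
\end{lemma}

\begin{proof}
A pair belongs to $\Gamma$ exactly when both of its orders are in the pattern. So $\Gamma\subseteq\Gamma'$. Let $u\to v\in D$ with $v$ on an edge of $\Gamma'$. If this edge is directed in $\pi$, it is in $D'$. If it is a circle edge, it lies inside a district, because $v$ has a spouse. Then it is in $D'$ or in $\Gamma'$ by assumption. Lemma~\ref{mix} shows that $\Gamma'$ is admissible for $D$, and maximality gives $\Gamma=\Gamma'$. Inside districts, the edges not in $\Gamma$ have the same direction in $D$ and $D'$. So the patterns are equal.

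Suppose $D$ and $D'$ differ on the edge between $u$ and $v$. If $u,v$ have no spouses, they have no hidden parents. Otherwise $uv\in\Gamma$. Since $\Gamma$ is closed for both orientations, $u$ and $v$ then lie in the same maximal cliques. In both cases they have the same hidden parents. The reversals of (K4) are therefore covered in the whole network, hidden nodes included, and $\Pm(Q)=\Pm(Q')$.
\end{proof}

To separate different patterns, we need a way of sending a bit to a node while concealing it from a spouse.

\begin{lemma}\label{route}
Let $a,b$ be spouses and let $D'$ be an orientation in which no child of $b$ is a spouse of $a$. Then $\pi$ contains a path
\[
w\sto q_1\bi\cdots\bi q_k\bi u_0\to u_1\to\cdots\to u_m=a\qquad(k,m\ge0)
\]
such that $w\neq b$ is not adjacent to $b$, each $q_i$ is a parent of $b$ in $D'$, and each $u_j$ is a spouse of $b$. For $k=0$ the path begins with $w\sto u_0$.
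\end{lemma}

\begin{proof}
Take a longest directed path $u_0\to\cdots\to u_m=a$ of $\pi$ that consists of spouses of $b$. If $\pi$ has an edge $w\sto u_0$ with $w\ne b$ nonadjacent to $b$, we are done. Assume there is none.

Redirect the circle component of $u_0$ so that $u_0$ has no parent in it, and call the resulting orientation $E$. This component does not contain the spouse $b$, so $E$ agrees with $D'$ at $b$. We check the first two hypotheses of (K5) for $u_0\bi b$ in the MAG formed by $E$ and $B$.

A parent $t$ of $u_0$ in $E$ is a parent in $\pi$, so it is adjacent to $b$. It is not a spouse of $b$, because our path is longest. It is not a child of $b$, because $b$ is not an ancestor of $u_0$. Hence $t\to b$.

A spouse $y\ne b$ of $u_0$ is also adjacent to $b$. Suppose $b\to y$. Then $y$ is not a spouse of $a$, so $u_0\ne a$. The path $a\bi b\bi u_0\bi y$ is inducing, so $a$ and $y$ are adjacent. But $a\to y$ would make $u_0$ an ancestor of $y$, and $y\to a$ would make $b$ an ancestor of $a$. This is a contradiction. Hence $y\to b$ or $y\bi b$.

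The conclusion of (K5) is false, since $u_0$ is never an ancestor of $b$. So the path $w\sto q_1\bi\cdots\bi q_k\bi u_0$ described in (K5) exists. Its first edge might be a circle edge of $\pi$. In that case $w$ is a spouse of the node after $q_1$ by (K2), and we omit $q_1$.
\end{proof}

The last step of the next proof compares two copies of some of the sources, in the manner of the inflation technique \cite{WSF}.

\begin{lemma}\label{gap}
Let $Q=[D,\Gamma]$ and $Q'=[D',\Gamma']$, where $\Gamma,\Gamma'$ are internal and closed for $D,D'$ respectively. Let $a,c$ lie in one district. Suppose that $a\to c\in D'$ and $ac\notin\Gamma'$, while $c\to a\in D$ or $ac\in\Gamma$. Then $Q$ generates a distribution of binary variables at distance at least $1/19$ from $\Pm(Q')$.
\end{lemma}

\begin{proof}
Both networks belong to $\C$, by Lemma~\ref{closure}(c).

\emph{Step 1: we may assume that $a$ and $c$ have a common spouse.} If $a\cc c$, this follows from (K2). Otherwise $a\to c$ is in $\pi$ and $ac\in\Gamma\setminus\Gamma'$. Among the nodes with these two properties, choose $a$ nearest to $c$ in $B$. Let $a'$ be the next node on a shortest path from $a$ to $c$ in $B$. Then $a'\ne c$, and $a'c\in\Gamma$ by closedness.

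Suppose $a'c\notin B$. The edge is not $a'\cc c$, since $a$ would then be a spouse of $c$. It is not $c\to a'$, since $a$ would be an ancestor of $a'$. So $a'\to c$ is in $\pi$. Also $a'c\notin\Gamma'$, since closedness would give $ac\in\Gamma'$. This contradicts the choice of $a$. Hence $a'$ is a common spouse.

\emph{Step 2: the distribution.} Let $b$ be the last common spouse of $a$ and $c$ in a topological order of $D'$. Suppose a child $y$ of $b$ in $D'$ is a spouse of $a$. Then $y$ is adjacent to $c$, by (K2) if $a\cc c$ and by closedness of $\Gamma$ otherwise. In $D'$, the edge $y\to c$ would make $b$ an ancestor of $c$, and $c\to y$ would make $a$ an ancestor of $y$. So $y$ is a later common spouse, which is impossible.

Thus Lemma~\ref{route} applies. Put $W=\{w,q_1,\dots,q_k\}$. Call $b$, $c$ and the nodes of the path \emph{active}. They are distinct: $c$ is a spouse of $b$ and, in $D'$, a proper descendant of every $u_j$.

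Define $p$ as follows. The variables in $W$ are independent fair bits, and $s$ is their sum modulo 2. Let $r$ be a further independent fair bit, and put
\[
X_{u_j}=s\quad(j<m),\qquad X_a=sr,\qquad X_b=X_c=r.
\]
All inactive variables are $0$.

The network $Q$ generates $p$. Place independent fair bits $e_0,\dots,e_k$ on the successive edges of $w\sto q_1\bi\cdots\bi u_0$, and set $X_w=e_0$ and $X_{q_i}=e_{i-1}\oplus e_i$. If the first edge is directed, its head reads $e_0$ from $w$. Then $u_0$ has access to $e_k=s$, and this bit is passed on to $a$. If $ac\in\Gamma$, the bit $r$ comes from a hidden parent of $a,b,c$. Otherwise it comes from a hidden parent of $b,c$, and $a$ reads it from its parent $c$.

\emph{Step 3: the structure of $Q'$.} The nodes $w$ and $b$ share no source, as they are nonadjacent. Nor do $q_i$ and $b$, since $w\sto q_1\bi\cdots\bi q_i\bi b$ would be inducing.

The node $u_0$ is not an ancestor of $b$, hence not of any $q_i$. It is not an ancestor of $w$, since $w\sto q_1\bi\cdots\bi u_0\bi b$ would be inducing. But it is an ancestor of $c$ and of all $u_j$. Moreover $b$ has no active child, and its active parents are the $q_i$. It follows that the active parents of nodes of $W$ lie in $W$.

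Take any system of equations for $Q'$ with binary outcome $X$ and law $p'$. Let $\Lambda$ collect the sources of $b$, and $\Theta$ all other sources. Solve the equations of $W$ with the inactive variables held at $0$, and call the solution $Y$. It is a function of $\Theta$ alone. Let $S$ be the sum of its entries modulo 2, and let $Y'$ be its part on $q_1,\dots,q_k$. Whenever $X$ lies in the support of $p$, we have $X_W=Y$.

\emph{Step 4: the distance.} Suppose the distance $\delta$ between $p$ and $p'$ is less than $1/19$. Using an auxiliary random variable, choose an event $G$ with
\[
\Pr(G,\,X=x)=\min\{p(x),p'(x)\}\quad\text{for all }x.
\]
Then $\Pr(G)=1-\delta$. For $y\in\{0,1\}^k$ put $M_y=\max\{\Pr(Y'=y),2^{-k}\}$. We have $\Pr(G,Y'=y)\le\min\{\Pr(Y'=y),2^{-k}\}$, and therefore $\sum_yM_y\le1+\delta$. Since $(1-\delta)/(1+\delta)>9/10$, we can fix $y$ with
\begin{equation}\label{good}
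\Pr(G,\,Y'=y)>\tfrac9{10}M_y .
\end{equation}

Define three bits, always holding the inactive variables at $0$:
\begin{itemize}
\item $\beta(\Lambda)$ is the value of the equation of $b$ when the $q_i$ are set to $y$;
\item $\alpha(\Lambda,\Theta)$ is that of $a$ when $W$ is set to $Y$ and the $u_j$, $j<m$, to $S$;
\item $\gamma(\Lambda,\Theta)$ is that of $c$ under the same setting, with $a$ set to $0$.
\end{itemize}
On the event $G\cap\{Y'=y\}$ we have $X_b=\beta$, and
\begin{equation}\label{agree}
\beta=\alpha\ \text{ if }S=1,\qquad \beta=\gamma\ \text{ if }S=0 .
\end{equation}
This event splits into four parts according to $(S,\beta)$, each of probability at most $2^{-k}/4\le M_y/4$. By \eqref{good}, given $Y'=y$, each value of $S$ and each value of $\beta$ has probability more than $\frac9{10}-\frac12=\frac25$. As $\beta$ is independent of $\Theta$, its bound also holds unconditionally.

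By \eqref{good} again, \eqref{agree} fails with probability less than $1/10$ given $Y'=y$. The two failure probabilities given $(Y',S)=(y,1)$ and $(Y',S)=(y,0)$ therefore add up to less than $1/4$. By averaging over $\Theta$, there are values $\theta_1,\theta_0$ for which
\[
\varepsilon_1=\Pr\bigl(\beta\ne\alpha(\Lambda,\theta_1)\bigr),\qquad
\varepsilon_0=\Pr\bigl(\beta\ne\gamma(\Lambda,\theta_0)\bigr)
\]
satisfy $\varepsilon_0+\varepsilon_1<1/4$.

Since $ac\notin\Gamma'$, the nodes $a$ and $c$ share no source. Hence $\alpha(\Lambda,\theta_1)$ and $\gamma(\Lambda,\theta_0)$ are independent. Two independent bits differ with probability at least the smaller of the two probabilities of either bit. Thus
\[
\varepsilon_0+\varepsilon_1>\tfrac25-\varepsilon_1
\quad\text{and}\quad
\varepsilon_0+\varepsilon_1>\tfrac25-\varepsilon_0 .
\]
Adding gives $\varepsilon_0+\varepsilon_1>4/15>1/4$, a contradiction.
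\end{proof}

We can now prove (iii). Equal patterns are covered by Lemma~\ref{pattern}. If the patterns differ, the same lemma gives a pair $(c,a)$ in the pattern of $Q$ but not in that of $Q'$. Then Lemma~\ref{gap} applies. By (K6), a small change in the tables of $Q$ makes the distribution strictly positive and faithful, while its distance from $\Pm(Q')$ stays above $1/20$. So different patterns give incomparable sets of distributions. By (ii), these sets are exactly the maximal ones.

\subsection*{Counting the hidden variables}

We use a known common-cause argument \cite{SA,Fritz,E16}, in the following form.

\begin{lemma}\label{coin}
Let $T$ be a clique of $B$ with $|T|\ge2$. Suppose $N\in\C$ generates the distribution in which all variables in $T$ equal one fair bit and all others are $0$. Then the nodes of $T$ have a common hidden parent in $N$.
\end{lemma}

\begin{proof}
Discard the values of sources that have probability zero. No node of $T$ is a parent of another, and the other observed variables are constant. So for each $t\in T$ the bit is a function of the sources of $t$. Changing one source therefore leaves the bit unchanged, unless that source is common to all of $T$. The bit is not constant, so there is a common source.
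\end{proof}

To prove (iv), let $N\in\C$ dominate the output $Q=[D,\Gamma]$. The output constructed from $N$ in the proof of (ii) dominates $Q$, so by (iii) it has the same pattern. By \eqref{keep}, every bidirected edge of $N$ inside a district is in $\Gamma$.

Let $F$ be a maximal clique of $\Gamma$ with $|F|\ge2$. Let $T_F$ be the set of nodes of $F$ with no parent in $F$. It is a clique of $B$, and every other node of $F$ has a parent in $T_F$. By closedness and the maximality of $F$,
\begin{equation}\label{top}
\text{a node that is equal or $\Gamma$-adjacent to each node of $T_F$ lies in $F$.}
\end{equation}
If $T_F$ were a single node, a spouse of it would lie in $F$ by \eqref{top}, and would be its child. So $|T_F|\ge2$. The network $Q$ generates the distribution of Lemma~\ref{coin} for $T_F$. Hence $N$ has a hidden parent $h_F$ of all of $T_F$.

Suppose $h_F=h_{F'}$ for two cliques in one district. Then $T_F\cup T_{F'}$ is a clique of $\Gamma$, so $T_{F'}\subseteq F$ by \eqref{top}. Applying \eqref{top} to $F'$ gives $F\subseteq F'$, and so $F=F'$. Thus $F\mapsto h_F$ is injective on each district, which proves (iv).

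\subsection*{When one network suffices}

Let $\Gamma^*$ consist of all edges of $\pi$ inside districts except the visible ones. Equivalently, it consists of $B$ and the pairs in which one node is loose at the other. Part (b) below is a variant of Zhang's result that an edge which is not visible can be confounded \cite{Zj}.

\begin{lemma}\label{loose}
\begin{itemize}
\item[(a)] Every output has $\Gamma\subseteq\Gamma^*$.
\item[(b)] If $c$ is loose at $a$, some output has $a\to c\in D$ and $ac\in\Gamma$.
\item[(c)] If $\pi$ has no fork, $\Gamma^*$ is closed for every orientation.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If a visible edge $a\to c$ were in $\Gamma$, the walk $w\sto q_1\bi\cdots\bi a\bi c$ would be inducing, with nonadjacent ends.

(b) Choose $D$ so that $a$ has no parent in its circle component. Then $a\to c\in D$. Let $A$ be the set of nodes reached from $a$ by paths in $B$ that consist of parents of $c$ in $D$. Put $\Gamma_0=B\cup\{vc:v\in A\}$. We show that $\Gamma_0$ is closed. It is then admissible and extends to an output.

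It suffices to show that each parent or spouse $t$ of a node $v\in A$ is adjacent to $c$. Indeed, a parent of $v$ is then a parent of $c$. A spouse of $v$ cannot be a child of $c$, so it is a spouse of $c$ or belongs to $A$.

If $a\cc c$, then (K2) gives $A=\{a\}$ and the required adjacency. Now let $a\to c$ be in $\pi$. Each $v\in A\setminus\{a\}$ has a spouse in $A$, and that spouse is not a spouse of $c$. So by (K2) the edge $v\to c$ is in $\pi$. Since $a\to c$ is not visible, every $t$ with $t\sto v$ in $\pi$, for some $v\in A$, is adjacent to $c$. The remaining case is a parent $t$ of $v$ with $t\cc v$. Then $v\ne a$, and by (K2) $t$ is a spouse of a node of $A$, a case already covered.

(c) Let $a\to c\in D$ and $ac\in\Gamma^*$, so that $c$ is loose at $a$. We first observe:
\begin{itemize}
\item[($\dagger$)] $\pi$ has no edge $w\sto a$, and no walk $w\sto q_1\bi\cdots\bi q_j\bi a$ with all $q_i\to c$ in $\pi$, such that $w$ is nonadjacent to $c$.
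\end{itemize}
For $a\to c$ in $\pi$, this says that the edge is not visible. For $a\cc c$, it follows from (K2).

Let $t\ne c$ be a parent of $a$ in $D$ or a $\Gamma^*$-neighbour of $a$. Then either $t$ is loose at $a$, or $t\sto a$ is in $\pi$. In the first case $tc\in\Gamma^*$, because there is no fork. In the second case $t$ is adjacent to $c$ by ($\dagger$). So all parents of $a$ are parents of $c$.

It remains to show, for $t\sto a$ in $\pi$ and $ta\in\Gamma^*$, that the edge between $t$ and $c$ is not visible. It cannot be $c\to t$, since $a$ is not an ancestor of $t$. Suppose $t\to c$ is visible through $w=q_0\sto q_1\bi\cdots\bi q_k=t$. By ($\dagger$), no $q_i$ is a spouse of $a$. In particular $t\to a$ is in $\pi$, and it is not visible because $ta\in\Gamma^*$.

Suppose that $q_{i+1},\dots,q_k$ are parents of $a$ in $\pi$. Then $q_i\neq a$, and $q_i$ is adjacent to $a$, because $t\to a$ is not visible. No orientation contains $a\to q_i$, since $q_i\sto q_{i+1}\to a$. So $q_i\to a$ is in $\pi$. Descending to $i=0$ gives $w\to a$, contrary to ($\dagger$).
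\end{proof}

To prove (v), suppose first that there is no fork. By Lemmas~\ref{loose} and \ref{closure}(c), every output has $\Gamma=\Gamma^*$. The other edges inside districts are already directed in $\pi$. So all outputs have the same pattern, and by (ii) and (iii) each is universal.

Suppose next that $c,c'$ form a fork at $a$, so that $cc'\notin\Gamma^*$. By Lemma~\ref{loose}(b), one output has $a\to c\in D$ and $ac\in\Gamma$, and one has $ac'\in\Gamma'$. If their patterns were equal, then $\Gamma=\Gamma'$, and closedness would give $cc'\in\Gamma$. This contradicts Lemma~\ref{loose}(a). So there are at least two patterns. Given $N\in\C$, take an output $Q'$ that dominates it and an output $Q$ with another pattern, and apply (iii). The Theorem is proved. \qed

\begin{proof}[Proof of the Corollary]
Let $N_0$ be the network of CI-to-BN, with orientation $D'$. It is dominated by $[D',B]$, and $B$ is closed for $D'$.

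Suppose $\Gamma^*\ne B$. By Lemma~\ref{loose}(b), some output has an edge $ac\in\Gamma\setminus B$. Name its ends so that $a\to c\in D'$. Lemma~\ref{gap} with $\Gamma'=B$ shows that $N_0$ is not universal. Step 1 of its proof gives an edge of $\Gamma\setminus B$ whose ends have a common spouse, and this edge is not visible by Lemma~\ref{loose}(a). So the stated condition fails as well.

Suppose $B$ contains a triangle $T$. Again the condition fails. The network $[D',B]$ generates the distribution of Lemma~\ref{coin} for $T$, and $N_0$ does not.

In the remaining case $\Gamma^*=B$ and $B$ has no triangle. Then the condition holds, there is no fork, and $N_0=[D',B]$ is an output. It is universal by (v).
\end{proof}

\section{Summary and Outlook}

Directing the undecided edges of the CI output always preserves the independencies, but it need not preserve the distribution. We have shown what must be added: a maximal admissible set of confounded edges inside each district, and a hidden variable for each resulting maximal clique. The networks so obtained give all the maximal sets of distributions in the equivalence class. The true distribution is generated by one of them. When $\pi$ has no fork, any of them will do, so the structure can be fixed from the independencies alone and only the tables remain to be fitted.

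Several questions are left open. Part (iii) separates patterns two at a time. We have not shown that each pattern has a single distribution which all the other patterns miss together. When forks are present, we give no efficient way of choosing a pattern from data. Part (iv) is a bound for each district, and the total number of hidden nodes can sometimes be lowered by sharing them between districts. Finally, we have assumed exact independence information and no selection bias.

\end{document}
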